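\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\B}{\Box}
\newcommand{\D}{\Diamond}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\dom}{\mathfrak{d}}
\newcommand{\QMLone}{\mathcal{Q}^{\#}\!\mathcal{ML}^{1}}
\newcommand{\QK}{\mathbf{Q}^{\#}\mathbf{K}}
\newcommand{\QKexp}{\QK^{\mathit{exp}}}
\newcommand{\QKdec}{\QK^{\mathit{dec}}}
\newcommand{\sub}[1]{\mathsf{sub}(#1)}
\newcommand{\md}[1]{\mathsf{md}(#1)}
\newcommand{\cpt}[1]{\mathsf{cap}(#1)}
\newcommand{\card}[1]{\left|#1\right|}
\newcommand{\size}[1]{\Vert#1\Vert}
\newcommand{\NExpTime}{\textup{\textsc{NExpTime}}}
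\newcommand{\cell}[1]{\begin{tabular}{c}#1\end{tabular}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A short proof of NExpTime-completeness for the one-variable fragment of $\mathbf{QK}$ with binary counting quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hampson showed that satisfiability for the one-variable fragment of the minimal first-order modal logic $\mathbf{QK}$, extended with counting quantifiers written in binary, is \NExpTime-complete over constant, expanding and decreasing domains. This paper gives a short proof of that theorem and of the exponential finite model property on which it rests. Earlier proofs pass to a quasimodel, shrink it, and then restore the conditions that were lost. Here one induction on modal depth builds the small model directly, on a set of objects chosen by inspecting a single world of the given model. The same induction serves for all three kinds of domain. So does the tiling reduction for the lower bound, which uses only formulas of modal depth one.
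\end{abstract}

\section{Introduction}
\label{sec:intro}

Decidable fragments of classical first-order logic seldom stay decidable when a modal operator is added; Kripke showed this already for the monadic fragment~\cite{Kripke1962}. One exception is the one-variable fragment of the minimal first-order modal logic $\mathbf{QK}$. Over constant domains it is a notational variant of the product logic $\mathbf{K}\times\mathbf{S5}$, and its satisfiability problem is \NExpTime-complete~\cite{Marx1999,GKWZ03}.

A single variable can say considerably more in the presence of \emph{counting quantifiers}. For example,
\[
\forall x\,\D\big(\mathsf{Wins}(x)\land\exists_{\leq 1}x\,\mathsf{Wins}(x)\big)
\]
says that anyone might be the sole winner. Hampson proved that satisfiability remains \NExpTime-complete with these quantifiers, their subscripts being written in binary, first over constant domains~\cite{Hampson2016} and then over expanding and decreasing domains~\cite{Hampson2018}. The core of the result is an exponential finite model property (fmp). His proof translates models into quasimodels, prunes the worlds and the runs, repairs the saturation condition by adding copies of worlds indexed by products of transpositions, and translates back.

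Artale, Kontchakov, Mazzullo and Wolter~\cite{AKMW2024} later used quasimodels to obtain the exponential fmp for modal description logics with non-rigid names. Together with Hampson~\cite{AHKMW2025}, they organised the method around \emph{weak quasimodels}, in which saturation is relaxed and from which quasimodels are recovered by enlarging the frame. That framework also covers monodic fragments well beyond the one considered here.

We show that Hampson's theorem needs neither an intermediate structure nor a repair stage. Take the world at which the formula holds, group the objects by the subformulas they satisfy there, and keep a fixed, exponentially large number from each group (or the whole group, if it is smaller). Lemma~\ref{lem:sample} says that \emph{any} set chosen in this way carries a small model. The reason is that the objects required by one successor world are few enough to be renamed into the chosen set, and each successor may use its own renaming. Table~\ref{tab:routes} compares the two proofs.

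\begin{table}[ht]\footnotesize
\centering
\begin{tabular}{|c||c|c|}
\hline
 & Proof in~\cite{Hampson2018} & Proof given here\\
\hline\hline
\cell{Upper bound,\\ constant}
 & \cell{quasimodels,\\ pruning and repair}
 & \cell{one induction\\ (Lemma~\ref{lem:sample})}\\
\hline
\cell{Upper bound,\\ expanding/decreasing}
 & relativization
 & the same lemma\\
\hline
\cell{Lower bound,\\ constant}
 & quoted from~\cite{Marx1999}
 & \cell{one tiling reduction\\ (Lemma~\ref{lem:tiling})}\\
\hline
\cell{Lower bound,\\ expanding/decreasing}
 & \cell{reduction from constant\\ domains, using the fmp}
 & the same lemma\\
\hline
\end{tabular}
\caption{Two routes to \NExpTime-completeness with binary subscripts}
\label{tab:routes}
\end{table}

Several ingredients are borrowed. That objects which agree at a world may be interchanged in a copy of a successor is the idea behind Hampson's transpositions. Thresholds that grow by a fixed factor per round are familiar from the Ehrenfeucht--Fra\"iss\'e game for monadic second-order logic on unstructured sets (see~\cite[Chapter~7]{Libkin2004}). Keeping one successor for each diamond is the usual selection argument for $\mathbf{K}$~\cite{BdRV01}. The lower bound adapts an encoding of Tobies~\cite{Tobies2000}. Our contribution is to use the thresholds to fix the set of objects \emph{before} any successor is selected, so that nothing has to be repaired afterwards.

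\subsection{Outline of paper}

Section~\ref{sec:definitions} fixes the syntax and semantics. Section~\ref{sec:constant} proves the exponential fmp and the upper bound, using no outside results. Section~\ref{sec:varying} extends the theorem to expanding and decreasing domains, with a reduction from a standard tiling problem that gives all three lower bounds. Section~\ref{sec:discussion} comments on the size bounds and on the scope of the argument.

\section{Preliminaries}
\label{sec:definitions}

\subsection{First-order Modal Logics with Counting Quantifiers}

Our notation follows~\cite{Hampson2018}. The one-variable language $\QMLone$ is given by
\[
\phi\ ::=\ P(x)\ \mid\ \neg\phi\ \mid\ (\phi_1\land\phi_2)\ \mid\ \D\phi\ \mid\ \exists_{\leq c}x\,\phi,
\]
where $P$ ranges over countably many unary predicate symbols and $c\in\mathbb{N}$ is written in binary. Other arities would add nothing: an atom $P(x,\dots,x)$ behaves as a unary one, and a nullary atom can be replaced by $\exists x\,P(x)$ with $P$ fresh. Besides $\top$ and the other Boolean connectives, we use the abbreviations $\B\phi:=\neg\D\neg\phi$, $\exists x\,\phi:=\neg\exists_{\leq0}x\,\phi$, $\forall x\,\phi:=\exists_{\leq0}x\,\neg\phi$ and, for $c\geq1$, $\exists_{=c}x\,\phi:=\exists_{\leq c}x\,\phi\land\neg\exists_{\leq c-1}x\,\phi$.

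We write $\size{\phi}$ for the length of $\phi$, $\sub{\phi}$ for its set of subformulas, $\md{\phi}$ for its modal depth, and $\cpt{\phi}$ for its largest quantifier subscript ($0$ if there is none). \emph{Exponential} means bounded by $2^{p(\size{\phi})}$ for a fixed polynomial $p$.

\subsection{Semantics}

A \emph{model} $\M=(\F,D,\dom,\I)$ consists of a frame $\F=(W,R)$ with $R\subseteq W\times W$, a set $D$ of \emph{objects}, a non-empty domain $\dom(w)\subseteq D$ for each world $w\in W$, and a set $\I(w,P)\subseteq\dom(w)$ for each $w$ and $P$. We consider three \emph{kinds} of model:
\begin{itemize}
\item[--] \emph{constant}: all worlds have the same domain;
\item[--] \emph{expanding}: $wRv$ implies $\dom(w)\subseteq\dom(v)$;
\item[--] \emph{decreasing}: $wRv$ implies $\dom(w)\supseteq\dom(v)$.
\end{itemize}
Truth at a world $w$, with $x$ denoting $a\in D$, is defined by the usual Boolean clauses together with\footnote{The clause displayed in~\cite[Section~2.2]{Hampson2018} counts over $D$, whereas the arguments there about varying domains count over $\dom(w)$, as we do.}
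\[
\begin{array}{lcl}
\M,w\models^a P(x) &\iff& a\in\I(w,P),\\[3pt]
\M,w\models^a \D\phi &\iff& \M,v\models^a\phi\ \text{ for some $v$ with $wRv$},\\[3pt]
\M,w\models^a \exists_{\leq c}x\,\phi &\iff& \card{\{b\in\dom(w):\M,w\models^b\phi\}}\leq c.
\end{array}
\]
A model \emph{satisfies} $\phi$ if $\M,w\models^a\phi$ for some $w$ and some $a\in\dom(w)$. (The proofs are the same if any $a\in D$ is allowed.) Satisfiability with respect to $\QK$, $\QKexp$ or $\QKdec$ means satisfiability in a constant, expanding or decreasing model, respectively, over an arbitrary frame. In a frame that is a \emph{tree}, each world sees exactly its children.

\section{Logics with unbounded quantifiers over constant domains}
\label{sec:constant}

Our main goal is the following result, which is Theorem~3.1 of~\cite{Hampson2018}.

\begin{theorem}
\label{thm:constant}
Satisfiability of $\QMLone$-formulas with respect to $\QK$ is \NExpTime-complete.
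\end{theorem}

Fix $\phi\in\QMLone$, and put $n=\card{\sub{\phi}}$, $m=\md{\phi}$ and $C=\cpt{\phi}$. The upper bound will follow from the exponential fmp. Varying domains cost almost nothing extra, so we prove this property for the three kinds of model together.

\begin{theorem}
\label{thm:fmp}
If $\phi$ is satisfied in a constant, expanding or decreasing model, then it is satisfied in a model of the same kind with at most $N$ objects and at most $(nN+1)^m$ worlds, where $N=(C+1)\,2^{(n+1)(m+1)}$.
\end{theorem}

Merely deleting worlds and objects will not do. Consider
\[
\forall x\,\D\big(P(x)\land\exists x\,Q(x)\big)
\]
over the domain $\mathbb{N}$, at a world with successors $v_0,v_1,\dots$, where $P$ is $\{i\}$ and $Q$ is $\{i+1\}$ at $v_i$. Keeping the object $i$ obliges us to keep $v_i$, and hence $i+1$. We shall instead rename the objects that a successor needs, so that they fall among those already kept.

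Fix one of the three kinds, and a model $\M=(\F,D,\dom,\I)$ of that kind, with $\F=(W,R)$.

\begin{definition}[Classes and Samples]
For $w\in W$ and $a,b\in D$, write $a\sim_w b$ if $a$ and $b$ satisfy the same subformulas of $\phi$ at $w$, and either both or neither lie in $\dom(w)$. The equivalence classes of $\sim_w$ are called \emph{$w$-classes}. There are at most $q=2^{n+1}$ of them. For $k\geq0$, put $s_k=(C+1)q^k$. A \emph{$k$-sample at $w$} is a finite set $A\subseteq D$ such that
\[
\card{A\cap T}\ \geq\ \min(\card{T},s_k)\qquad\text{for every $w$-class $T$.}
\]
\end{definition}

Thus a $k$-sample contains, from each class, either every element or at least $s_k$ elements. Two facts are immediate; for the second, take exactly $\min(\card{T},s_k)$ elements from each class $T$.
\begin{enumerate}[label={\bf (s\arabic*)},leftmargin=3.5em]
\item\label{s:up} Every finite subset of $D$ that includes a $k$-sample at $w$ is itself a $k$-sample at $w$.
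\item\label{s:small} Every object lies in some $k$-sample at $w$ of size at most $qs_k=s_{k+1}$.
\end{enumerate}

\begin{lemma}
\label{lem:sample}
Let $A$ be a $k$-sample at $w$. There is a model $\M'=(\F',A,\dom',\I')$ of the same kind as $\M$, where $\F'$ is a tree of depth at most $k$ and branching at most $n\card{A}$, whose root $r$ satisfies $\dom'(r)=A\cap\dom(w)$ and
\begin{equation}
\label{eq:truth}
\M',r\models^a\psi\quad\iff\quad\M,w\models^a\psi
\end{equation}
for all $a\in A$ and all $\psi\in\sub{\phi}$ with $\md{\psi}\leq k$.
\end{lemma}

\begin{proof}
We use induction on $k$, for all $w$ and $A$ simultaneously. A \emph{demand} is a pair $(a,\D\xi)\in A\times\sub{\phi}$ with $\md{\D\xi}\leq k$ and $\M,w\models^a\D\xi$. There are at most $n\card{A}$ demands. When $k=0$ there are none, so Step~1 is empty and the induction hypothesis is not used.

\medskip\noindent\textbf{Step 1) A subtree for each demand.}\;
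Given a demand $\delta=(a,\D\xi)$, choose $v_\delta$ with $wRv_\delta$ and $\M,v_\delta\models^a\xi$. By~\ref{s:small}, there is a $(k-1)$-sample $B$ at $v_\delta$ with $a\in B$ and $\card{B}\leq s_k$. For every $w$-class $T$ we then have
\[
\card{B\cap T}\ \leq\ \min(\card{T},s_k)\ \leq\ \card{A\cap T}.
\]
Add objects to $B$ until $\card{B\cap T}=\card{A\cap T}$ for every $w$-class $T$. Matching the two sets class by class gives a bijection $f_\delta:A\to B$ with
\[
f_\delta(a)=a\qquad\text{and}\qquad f_\delta(b)\sim_w b\quad\text{for all $b\in A$.}
\]
By~\ref{s:up}, $B$ is still a $(k-1)$-sample at $v_\delta$. Apply the induction hypothesis to it, and in the resulting model rename each object $f_\delta(b)$ as $b$. We obtain a model $\M_\delta$ with object set $A$, on a tree of depth at most $k-1$ and branching at most $n\card{B}=n\card{A}$. Its root $r_\delta$ has domain $f_\delta^{-1}(\dom(v_\delta))$, and
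\begin{equation}
\label{eq:child}
\M_\delta,r_\delta\models^b\chi\quad\iff\quad\M,v_\delta\models^{f_\delta(b)}\chi
\end{equation}
for all $b\in A$ and all $\chi\in\sub{\phi}$ with $\md{\chi}<k$.

\medskip\noindent\textbf{Step 2) Adding the root.}\;
Make the sets of worlds of the $\M_\delta$ disjoint, and form $\M'$ by adding a new root $r$ whose children are the $r_\delta$, with
\[
\dom'(r)=A\cap\dom(w)\qquad\text{and}\qquad\I'(r,P)=A\cap\I(w,P).
\]
This does not alter truth inside any $\M_\delta$, and the tree has the required depth and branching. The domain $\dom'(r)$ is non-empty, since $A$ meets every $w$-class. As $f_\delta$ preserves $w$-classes, we also have $\dom'(r)=f_\delta^{-1}(\dom(w))$. So any inclusion or equality between $\dom(w)$ and $\dom(v_\delta)$ passes to $\dom'(r)$ and $\dom'(r_\delta)$, and $\M'$ is of the same kind as $\M$.

We verify~\eqref{eq:truth} by induction on $\psi$. Atoms and Boolean connectives are immediate.
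\begin{itemize}
\item[--] \emph{Case $\psi=\exists_{\leq c}x\,\xi$}: The set $X=\{b\in\dom(w):\M,w\models^b\xi\}$ counted at $w$ is a union of $w$-classes. Hence either $A\cap X=X$ or $\card{A\cap X}\geq s_k>c$. In both cases, $\card{A\cap X}\leq c$ if and only if $\card{X}\leq c$. By~\eqref{eq:truth} for $\xi$, the set counted at $r$ is exactly $A\cap X$.

\item[--] \emph{Case $\psi=\D\xi$}: If $\M,w\models^a\D\xi$, then $\delta=(a,\D\xi)$ is a demand. Since $f_\delta(a)=a$, \eqref{eq:child} gives $\M',r_\delta\models^a\xi$, and so $\M',r\models^a\D\xi$. Conversely, suppose that $\M',r_\delta\models^a\xi$ for some demand $\delta$. By~\eqref{eq:child}, the object $f_\delta(a)$ satisfies $\xi$ at $v_\delta$, and therefore satisfies $\D\xi$ at $w$. So does $a$, because $a\sim_w f_\delta(a)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fmp}]
Suppose that $\M,w\models^a\phi$ with $a\in\dom(w)$. By~\ref{s:small}, $a$ lies in an $m$-sample at $w$ of size at most $s_{m+1}=N$. The model that Lemma~\ref{lem:sample} builds on this sample satisfies $\phi$, and has at most $\sum_{i=0}^{m}(nN)^i\leq(nN+1)^m$ worlds.
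\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Since $n,m\leq\size{\phi}$ and $C<2^{\size{\phi}}$, both bounds in Theorem~\ref{thm:fmp} are exponential. Guess a model of the required kind within these bounds, interpreting only the predicate symbols of $\phi$. Then compute the truth value of each subformula at each pair $(w,a)$, from the atoms upwards. This takes time polynomial in $\size{\phi}$ and the size of the model, so the problem is in \NExpTime. Hardness is proved in Lemma~\ref{lem:tiling} below.
\end{proof}

Over constant domains, satisfiability is \NExpTime-hard even when $\exists x$ and $\forall x$ are the only quantifiers, by a theorem of Marx~\cite{Marx1999}. With that result we also recover~\cite[Corollary~3.7]{Hampson2018}.

\begin{corollary}
Satisfiability of one-variable formulas with respect to $\QK$ remains \NExpTime-complete when subscripts are written in unary, or are bounded by any fixed natural number.
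\end{corollary}

\section{Logics with unbounded quantifiers over expanding or decreasing domains}
\label{sec:varying}

We turn to Theorem~4.3 of~\cite{Hampson2018}.

\begin{theorem}
\label{thm:varying}
Satisfiability of $\QMLone$-formulas is \NExpTime-complete with respect to each of $\QKexp$ and $\QKdec$.
\end{theorem}

Theorem~\ref{thm:fmp} already covers these models, so the algorithm of Section~\ref{sec:constant} gives the upper bound unchanged. For the lower bound we use the following standard problem, in the form that Tobies~\cite[Corollary~3.3]{Tobies2000} derives from~\cite[Theorem~6.1.2]{BGG1997}.

\begin{proposition}
\label{prop:torus}
There are a finite set $\mathcal{T}$ of tiles and relations $H,V\subseteq\mathcal{T}^2$ for which the following problem is \NExpTime-hard. Given a word $t_0\dots t_{\ell-1}$ over $\mathcal{T}$, and putting $L=2^{\ell+1}$, decide whether there is a map $\tau:(\mathbb{Z}/L\mathbb{Z})^2\to\mathcal{T}$ such that $\tau(i,0)=t_i$ for $0\leq i<\ell$ and, for all $i,j$,
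\[
\big(\tau(i,j),\tau(i+1,j)\big)\in H\qquad\text{and}\qquad\big(\tau(i,j),\tau(i,j+1)\big)\in V.
\]
\end{proposition}

In the reduction, prescribing the size of the domain does two jobs. It forces the domains to coincide, as in~\cite{Hampson2018}, and it ensures that each cell of the torus is represented only once, as in~\cite[Section~3.2]{Tobies2000}.

\begin{lemma}
\label{lem:tiling}
Satisfiability of $\QMLone$-formulas of modal depth one is \NExpTime-hard with respect to each of $\QK$, $\QKexp$ and $\QKdec$.
\end{lemma}

\begin{proof}
Given $t_0\dots t_{\ell-1}$, take predicate symbols $P_1,\dots,P_e$: one for each of the $2(\ell+1)$ bits of an \emph{address} $(i,j)$ on the torus, and one for each tile. The \emph{label} of an object at a world is its tuple of truth values for these predicates.

Let $\mathsf{right}(\bar y,\bar z)$ be a Boolean formula saying that the labels $\bar y$ and $\bar z$ have exactly one tile each, that this pair of tiles is in $H$, and that the address of $\bar z$ is that of $\bar y$ plus $(1,0)$ modulo $L$. It can be written in polynomial time, since adding one flips a bit exactly when all lower bits are set. Define $\mathsf{up}(\bar y,\bar z)$ likewise from $V$ and $(0,1)$, and let $\mathsf{init}_i(\bar y)$ say that $\bar y$ has address $(i,0)$ and tile $t_i$.

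Take one further predicate symbol $S$. Write $\bar P(x)$ for the tuple of atoms $P_h(x)$, and $\bar P^S$ for the tuple of sentences $\exists x\,(S(x)\land P_h(x))$, for $h=1,\dots,e$. At a world where $S$ holds of exactly one object, $\bar P^S$ evaluates to the label of that object. Let $\theta$ be the conjunction of
\begin{align}
&\exists_{=L^2}x\,\top\ \land\ \B\big(\exists_{=L^2}x\,\top\land\exists_{=1}x\,S(x)\big),\label{eq:size}\\
&\textstyle\bigwedge_{h=1}^{e}\forall x\,\big((P_h(x)\to\B P_h(x))\land(\D P_h(x)\to P_h(x))\big),\label{eq:rigid}\\
&\forall x\,\big(\D\,\mathsf{right}(\bar P(x),\bar P^S)\land\D\,\mathsf{up}(\bar P(x),\bar P^S)\big),\label{eq:step}\\
&\textstyle\bigwedge_{i<\ell}\exists x\,\mathsf{init}_i(\bar P(x)).\label{eq:init}
\end{align}
The sentence $\theta$ has modal depth one and, as $L^2$ is written in binary, is computable in polynomial time. We show that, for each kind of model, a tiling exists if and only if $\theta$ is satisfiable.

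\begin{itemize}
\item[($\Rightarrow$)] Given a tiling, let the torus be the domain of every world, and label each cell, at every world, with its own address and tile. Take a root with one child for each cell $b$, and let $S$ hold at that child of $b$ alone. Then $\theta$ is true at the root. The model is constant, and so belongs to all three kinds.

\item[($\Leftarrow$)] Suppose that $\theta$ is true at a world $r$ of a model of any of the three kinds. If $rRv$, then one of $\dom(r)$ and $\dom(v)$ includes the other, and both have $L^2$ elements by~\eqref{eq:size}. So they are equal, and by~\eqref{eq:rigid} each of their elements has the same label at $v$ as at $r$. Moreover, $S$ holds of exactly one object at $v$.

It now follows from~\eqref{eq:step} that every object of $\dom(r)$ has exactly one tile, and has a right and an upper neighbour in $\dom(r)$ with matching tiles. The set of addresses occurring in $\dom(r)$ is thus non-empty and closed under adding $(1,0)$ and $(0,1)$, so it is the whole torus. Since there are only $L^2$ objects, each address occurs exactly once. Sending each address to the tile of its object therefore defines a map $\tau$ that respects $H$ and $V$, and $\tau(i,0)=t_i$ for $i<\ell$ by~\eqref{eq:init}.\qedhere
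\end{itemize}
\end{proof}

This completes the proofs of Theorems~\ref{thm:constant} and~\ref{thm:varying}.

\section{Discussion}
\label{sec:discussion}

For $m,C\geq1$, our bound $N$ on the number of objects is no larger than the bound $m2^{5nm}C$ of~\cite[Lemma~3.6]{Hampson2018}. That lemma also states a bound on the number of worlds that is linear in $C$, whereas ours has degree $m$ in $C$. A linear bound cannot hold, however. Write $U_P$ for $P(x)\land\exists_{\leq1}x\,P(x)$ and consider, for $C\geq1$,
\[
\neg\exists_{\leq C}x\,\top\ \land\ \forall x\,\D\big(\B U_P\land\forall x\,\D U_Q\big).
\]
A constant model of this sentence has more than $C$ objects in its domain and, for each pair $(a,b)$ of them, a world where $P$ is $\{a\}$ and $Q$ is $\{b\}$. It thus has at least $(C+1)^2$ worlds, although $n$ and $m$ do not depend on $C$. This affects only the explicit estimate in~\cite{Hampson2018}, and not the theorems drawn from it.

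The proof of Lemma~\ref{lem:sample} depends on two features of the logic. First, the class of all frames allows arbitrary trees to be placed under a common root, each with its own renaming of the objects. Second, with one variable a sample cannot be spoiled by adding objects to it. With two variables an added object may need witnesses of its own, and we make no claim about the richer monodic fragments of~\cite{AHKMW2025}.

Finally, Lemma~\ref{lem:tiling} needs unbounded subscripts written in binary. For bounded or unary subscripts, Hampson~\cite{Hampson2018} proves \textsc{PSpace}-completeness over expanding domains and \textsc{ExpTime}-hardness over decreasing domains. Those are separate results, which we have not reproved.

\end{document}
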